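# A SHORT PROOF OF THE ZA-LMS EXCESS MSE FORMULA FOR INDEPENDENT GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the formula of Chen, Gu and Hero for the steady-state excess mean square error (MSE) of the Zero-Attracting LMS (ZA-LMS). The setting is the usual independence model, with Gaussian inputs of any positive definite covariance, and the steady-state limits in the formula are taken to exist. A misprinted constant is corrected. The proof expands one weighted square and applies one cancellation, with no covariance recursion, linear system or small-step approximation. It also gives the exact correction when the sign condition of the original theorem is dropped. Separately, we show that the limits do exist for i.i.d. data with non-zero noise, provided the step size lies in the mean-square stability range of the LMS.

***Index Terms***— LMS, zero attractor, excess MSE, weighted norm, steady state

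## 1. INTRODUCTION

The Least Mean Square (LMS) filter [1] estimates an unknown linear system by stochastic gradient descent. For sparse systems, Chen, Gu and Hero [2] added an $\ell_1$ penalty and obtained the ZA-LMS. Their main result [2, Theorem 2] writes its steady-state excess MSE as that of the LMS plus a term that can be negative. They omit the proof and point to the classical LMS derivation.

That derivation tracks the second-moment matrix of the coefficient error [3, 4]. Second-moment analyses have since been carried out for the ZA-LMS and its variants [5, 6, 7]. The closest complete argument we know is by Taheri and Vorobyov [8, Section 4.2]. It treats a reweighted attractor and applies to the ZA-LMS once the weights are removed. They derive the matrix recursion, pass to a matrix limit, factor the limiting equation, multiply by $(\mathbf I-\mu\mathbf R)^{-1}$, take traces, and convert the traces back into scalar expectations. Another route is the weighted-norm method of Al-Naffouri and Sayed [9], applied to sparse filters with small step sizes in [10]. It propagates a general weighting matrix and solves a linear system to select the weight. An unweighted one-step expansion for white inputs appears in [11].

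We take the weighted norm from [9] and the matrix $(\mathbf I-\mu\mathbf R)^{-1}$ from [2, 8]. The simplification comes from observing that this matrix undoes the mean LMS step. The gradient cross term, the attractor cross term and the correlation term of the Gaussian fourth moment all have the mean LMS update as a common factor, so one cancellation handles all three. No matrix equation has to be formed or solved, and only the scalar limits named in the theorem are used.

Section 2.1 fixes the model and Section 2.2 contains the entire proof. Section 2.3 examines the hypotheses and is not needed for that proof. Section 3 shows that the statement printed in [2] needs a missing factor $\mu$ and a condition on the input distribution. Section 4 concludes.

*Notations:* Bold letters are vectors and matrices. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\mathbf a\|_{\mathbf Q}^2=\mathbf a^T\mathbf Q\mathbf a$. The function $\operatorname{sgn}$ acts on each entry, with $\operatorname{sgn}0=0$.

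## 2. ANALYSIS

### 2.1. Review of the ZA-LMS

An unknown vector $\mathbf w\in\mathbb R^N$ is observed through $y(n)=\mathbf w^T\mathbf x(n)+v(n)$. With $e(n)=y(n)-\mathbf w^T(n)\mathbf x(n)$ and $\rho\ge0$, the ZA-LMS is

$$\mathbf w(n+1)=\mathbf w(n)+\mu e(n)\mathbf x(n)-\rho\operatorname{sgn}\mathbf w(n).\tag{1}$$

We work in the standard independence model, as in [8].

**(A1)** For each $n$, the variables $\mathbf x(n)$, $v(n)$ and $\mathbf w(n)$ are independent. The input $\mathbf x(n)$ is zero-mean Gaussian with covariance $\mathbf R$, whose extreme eigenvalues are $\lambda_{\max}\ge\lambda_{\min}>0$. The noise has finite power $P_0=E[v^2(n)]$, and $0<\mu<1/\lambda_{\max}$.

Neither the noise nor $\mathbf w(n)$ need be Gaussian. Put

$$\mathbf Q=(\mathbf I-\mu\mathbf R)^{-1},\qquad \eta=\mu\operatorname{tr}(\mathbf R\mathbf Q).\tag{2}$$

The matrix $\mathbf Q$ is positive definite. The factor $\mu$ in $\eta$ is missing from [2, eq. (8)] and is restored in [7, 8].

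As in [2], $E[f(\mathbf w(\infty))]$ stands for $\lim_n E[f(\mathbf w(n))]$, and $NZ=\{i:w_i\ne0\}$. The theorem involves

$$P_{ex}(\infty)=\lim_{n\to\infty}E\big[((\mathbf w(n)-\mathbf w)^T\mathbf x(n))^2\big],$$

$$\alpha_1=E\big[\|\operatorname{sgn}\mathbf w(\infty)\|_{\mathbf Q}^2\big],\qquad \alpha_2=E\big[\|\mathbf w(\infty)\|_1\big]-\|\mathbf w\|_1 .$$

Its statement presupposes the following.

**(A2)** The limits $P_{ex}(\infty)$, $\alpha_1$, $\alpha_2$ and $E[\operatorname{sgn}w_i(\infty)]$ for $i\in NZ$ exist and are finite.

### 2.2. The excess MSE formula

**Theorem 1.** *Assume (A1), (A2) and $\eta\ne2$, and let*

$$\delta=\sum_{i\in NZ}w_i\big(\operatorname{sgn}w_i-E[\operatorname{sgn}w_i(\infty)]\big).$$

*Then*

$$P_{ex}(\infty)=\frac{\eta}{2-\eta}P_0+\frac{\rho\,(\rho\alpha_1-2\alpha_2-2\delta)}{(2-\eta)\mu}.\tag{3}$$

*In particular, under the sign condition*

$$E[\operatorname{sgn}w_i(\infty)]=\operatorname{sgn}w_i\quad\text{for all } i\in NZ,\tag{4}$$

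*we have $\delta=0$ and obtain the formula of [2, Theorem 2]:*

$$P_{ex}(\infty)=\frac{\eta}{2-\eta}P_0+\frac{\rho\,(\rho\alpha_1-2\alpha_2)}{(2-\eta)\mu}.\tag{5}$$

*Proof.* Let $E_n$ denote expectation given $\mathbf w(n)$, and write $\mathbf x=\mathbf x(n)$, $v=v(n)$,

$$\mathbf u=\mathbf w(n)-\mathbf w,\qquad \mathbf s=\operatorname{sgn}\mathbf w(n),\qquad \mathbf g=\mu(v-\mathbf u^T\mathbf x)\mathbf x .$$

By (1), the next error is $\mathbf u'=\mathbf u+\mathbf g-\rho\mathbf s$. The mean of $\mathbf g$ is $\mathbf m=E_n\mathbf g=-\mu\mathbf R\mathbf u$, so

$$\mathbf Q(\mathbf u+\mathbf m)=\mathbf u.\tag{6}$$

Zero-mean jointly Gaussian scalars satisfy Isserlis' identity $E[a^2b^2]=E[a^2]E[b^2]+2(E[ab])^2$. To check it, write $b$ as a multiple of $a$ plus an independent term and use $E[a^4]=3(E[a^2])^2$. Take $a=\mathbf u^T\mathbf x$ and sum over the entries $b$ of $\mu\mathbf Q^{1/2}\mathbf x$. Since $\sum E_n[b^2]=\mu\eta$ and $\sum(E_n[ab])^2=\|\mathbf m\|_{\mathbf Q}^2$, and the term $vab^2$ is odd in $\mathbf x$,

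$$E_n\|\mathbf g\|_{\mathbf Q}^2=\sum E_n[(v-a)^2b^2]=\mu\eta\,(P_0+\|\mathbf u\|_{\mathbf R}^2)+2\|\mathbf m\|_{\mathbf Q}^2.\tag{7}$$

Now expand the square, insert (7), and apply (6):

$$\begin{aligned}
E_n\|\mathbf u'\|_{\mathbf Q}^2-\|\mathbf u\|_{\mathbf Q}^2
&=E_n\|\mathbf g\|_{\mathbf Q}^2+2\mathbf m^T\mathbf Q\mathbf u-2\rho\,\mathbf s^T\mathbf Q(\mathbf u+\mathbf m)+\rho^2\|\mathbf s\|_{\mathbf Q}^2\\
&=\mu\eta\,(P_0+\|\mathbf u\|_{\mathbf R}^2)+2(\mathbf m-\rho\mathbf s)^T\mathbf Q(\mathbf u+\mathbf m)+\rho^2\|\mathbf s\|_{\mathbf Q}^2\\
&=\mu\eta P_0-\mu(2-\eta)\|\mathbf u\|_{\mathbf R}^2-2\rho\,\mathbf s^T\mathbf u+\rho^2\|\mathbf s\|_{\mathbf Q}^2 .
\end{aligned}\tag{8}$$

Take expectations and let $n\to\infty$. By independence, $E\|\mathbf u\|_{\mathbf R}^2\to P_{ex}(\infty)$. Also $\mathbf s^T\mathbf u=\|\mathbf w(n)\|_1-\mathbf w^T\mathbf s$, whose mean tends to $\alpha_2+\delta$. The increments of the sequence $E\|\mathbf u\|_{\mathbf Q}^2$ therefore tend to

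$$\mu\eta P_0-\mu(2-\eta)P_{ex}(\infty)-2\rho(\alpha_2+\delta)+\rho^2\alpha_1 .$$

That sequence is eventually bounded, being at most a constant times $E\|\mathbf u\|_{\mathbf R}^2$. Hence this limit is zero, which is (3). ∎

The classical LMS formula was not used. It is the case $\rho=0$.

### 2.3. The sign condition and the steady state

In [2], condition (4) expresses that $\rho$ is small. The next result bounds the error in (5) when (4) fails. Its first inequality is the subgradient inequality for $\|\cdot\|_1$, used similarly in [11].

**Corollary 1.** *Assume (A1), (A2), $\eta<2$ and $\mathbf w\neq\mathbf 0$. Let $P^*$ be the right side of (5), and let $w_{\min}=\min_{i\in NZ}|w_i|$. Then*

$$P_{ex}(\infty)\le P^*\le\Big(1+\frac{4\rho}{(2-\eta)\mu\lambda_{\min}w_{\min}}\Big)P_{ex}(\infty).\tag{9}$$

*Proof.* By (3), $P^*-P_{ex}(\infty)=2\rho\delta/((2-\eta)\mu)$. For $i\in NZ$, the number $w_i(\operatorname{sgn}w_i-s_i)$ lies in $[0,2|w_i|]$ and vanishes unless $|u_i|\ge|w_i|$. It is therefore at most $2u_i^2/w_{\min}$. Summing, taking expectations and passing to the limit gives $0\le\delta\le2P_{ex}(\infty)/(\lambda_{\min}w_{\min})$. ∎

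Under these assumptions, the ZA-LMS thus has a lower excess MSE than the LMS whenever $\rho>0$ and $\rho\alpha_1<2\alpha_2$, with or without (4).

We next show that (A2) is automatic for noisy i.i.d. data when $\eta<2$, which is the mean-square stability condition of the LMS [4]. Drift and minorization arguments of the following kind are standard for stochastic gradient methods; see, e.g., [12].

We use Harris' theorem [13, Theorems 1.2 and 3.2]. Let a Markov kernel $S$ and a finite measurable function $V\ge0$ satisfy $SV\le\theta V+C$ with $0<\theta<1$. Suppose that on each sublevel set of $V$ the measures $S(\mathbf u,\cdot)$ dominate a common non-zero measure. Then $S$ has an invariant probability $\pi$ with $\pi(V)<\infty$. Moreover, for measurable $f=O(1+V)$, the ratio $|S^kf-\pi(f)|/(1+V)$ tends to zero uniformly.

**Theorem 2.** *Assume (A1), $\eta<2$ and $P_0>0$. Let the pairs $(\mathbf x(n),v(n))$ be i.i.d. and independent of $\mathbf w(0)$, with $E\|\mathbf w(0)\|^2<\infty$. Then (A2) holds, and hence so does (3).*

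*Proof.* The errors $\mathbf w(n)-\mathbf w$ form a Markov chain. Call its kernel $T$, and let $V(\mathbf u)=\|\mathbf u\|_{\mathbf Q}^2$. Since $\eta<2$ and $\|\mathbf s\|\le\sqrt N$, identity (8) gives $TV\le\theta V+C$ for some $\theta\in(0,1)$. Thus $S=T^2$ satisfies the drift condition.

We claim that for each $M>0$, uniformly in $\|\mathbf u\|\le M$, the law of $\mathbf g$ dominates a positive multiple of Lebesgue measure on

$$H=\{\mathbf d:\|\mathbf d\|\le M,\ \mathbf u^T\mathbf d\le0\}.$$

Choose $0<v_0<v_1$ such that $v_0\le|v|\le v_1$ with positive probability. Fix such a $v$ and put $F(\mathbf x)=\mu(v-\mathbf u^T\mathbf x)\mathbf x$. For $\mathbf d\in H$, the equation $t^2-vt+\mathbf u^T\mathbf d/\mu=0$ has a real root with $|t|\ge|v|$, and then $F(\mathbf d/(\mu t))=\mathbf d$. So $H\subset F(B)$, where $B=\{\|\mathbf x\|\le M/(\mu v_0)\}$. On $B$, the input density is at least some $c>0$, and $F$ has a Lipschitz constant $L$ uniform in $\mathbf u$ and $v$. Every Borel set $A\subset H$ therefore satisfies

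$$\operatorname{vol}(A)\le L^N\operatorname{vol}(B\cap F^{-1}A)\le (L^N/c)\Pr\{F(\mathbf x)\in A\}.$$

Averaging over $v$ proves the claim.

Now fix $K>0$, put $r=K+\rho\sqrt N$ and $M=5r$, and start from $\|\mathbf u\|\le K$. By the claim, $2r\le\|\mathbf g\|\le3r$ with probability bounded away from zero. On that event the next state $\mathbf z$ has $r\le\|\mathbf z\|\le4r$. To move from $\mathbf z$ to a point $\mathbf z'$ with $\|\mathbf z'\|\le K$, the next gradient step must equal $\mathbf d=\mathbf z'+\rho\operatorname{sgn}(\mathbf w+\mathbf z)-\mathbf z$. This vector satisfies $\|\mathbf d\|\le5r$ and $\mathbf z^T\mathbf d\le r\|\mathbf z\|-\|\mathbf z\|^2\le0$. Applying the claim at $\mathbf z$ gives a constant $c_K>0$ such that

$$T^2(\mathbf u,A)\ge c_K\operatorname{vol}(A\cap\{\|\mathbf z'\|\le K\})\quad\text{for all }\|\mathbf u\|\le K\text{ and Borel }A.\tag{10}$$

Harris' theorem now applies to $T^2$. Starting at times $0$ and $1$, it gives $E[f(\mathbf w(n)-\mathbf w)]\to\pi(f)$ along both even and odd $n$, for every measurable $f=O(1+V)$. All the limits in (A2) have this form. ∎

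By (10), $\pi$ gives positive mass to every non-empty open set. In the setting of Theorem 2, each non-zero tap therefore has the wrong sign with positive limiting probability. For $\mathbf w\ne\mathbf 0$, condition (4) is then an idealization that never holds exactly. The exact statement is (3), and (9) bounds its distance from (5).

## 3. EXAMPLES

Two exact calculations explain our reading of the statement in [2].

The first uses the parameters of the first experiment in [2], with i.i.d. Gaussian input vectors: $N=16$, $\mathbf R=\mathbf I$, $\mu=0.05$, $\rho=5\times10^{-4}$ and $w_{\min}=1$. Without the factor $\mu$ in (2), we would have $\eta=320/19>2$, and the LMS excess MSE $\eta P_0/(2-\eta)$ would be negative. With that factor, $\eta=16/19$ and Theorem 2 applies. By (9), the right side of (5) then exceeds the true excess MSE by less than 3.5%.

The second shows that the Gaussian input assumption, left implicit in [2], cannot simply be removed. Let $N=1$, $w=0$, $P_0>0$ and $0<\mu<2/3$, and let $x(n)$ be independent fair signs. Condition (4) is vacuous. If (A2) holds, squaring (1) and taking limits gives

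$$\mu(2-\mu)P_{ex}(\infty)=\mu^2P_0+(1-\mu)\rho(\rho\alpha_1-2\alpha_2).$$

Formula (5) is the same equation with $2-3\mu$ in place of $2-\mu$. Since $P_{ex}(\infty)\ge\mu^2P_0>0$, the two cannot both hold.

## 4. CONCLUSION

In the Gaussian independence model, the excess MSE formula of [2] follows from the scalar identity (8), which rests on the cancellation $\mathbf Q(\mathbf u+\mathbf m)=\mathbf u$. The same identity gives the correction for sign errors, and it supplies the drift needed to prove that the steady state exists for noisy i.i.d. data with $\eta<2$.

The derivation of (8) uses only that $\mathbf s$ is a function of $\mathbf w(n)$, so that identity also holds for the reweighted attractor of [2]. The dependence between successive input vectors of a tapped delay line lies outside the independence model and is not treated here.
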